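# No Number of Zeroth-Order Agents Replaces a Gradient: A Sharp Barrier for Hybrid Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid decentralized optimization, first-order and zeroth-order agents meet in random pairs to minimize a function of $d$ variables. With a coordinator, $d$ zeroth-order agents could produce one gradient per round. We show that under pairwise communication no number of them can keep up with a single first-order agent. In high dimension, if $n_1$ of the $n$ agents are first-order and divide the data among themselves, each step of an optimal gradient method costs time of order $\ln\min\{d,n/n_1\}$. The lower bound covers all randomized protocols and all population sizes, with exact oracles and unlimited messages. We give matching protocols for non-convex and strongly convex objectives. For strongly convex objectives we also find the constant: the best zeroth-order population is slower than one first-order agent by a factor $(1+o(1))\ln d$.

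## 1 Introduction

Many devices can afford a forward pass but not backpropagation. This led Ansaripour, Talaei, Nadiradze and Alistarh (2025) to introduce *hybrid decentralized optimization*, in which $n_0$ zeroth-order and $n_1$ first-order agents interact in random pairs. In their algorithm, HDO, the two agents each take a local step and then average their models. They prove a speedup in $n=n_0+n_1$ once the run is longer than a threshold that grows with $n$ and $d$.

These bounds do not describe what happens when the accuracy is fixed and the population grows. With a coordinator the answer is simple, since $d$ zeroth-order agents can each supply one partial derivative. We study the decentralized version:

> *Can sufficiently many zeroth-order agents, talking only in pairs, optimize as fast as one first-order agent?*

Assembling a gradient takes time, but one might hope to pay this delay once and then pipeline. For quadratics it is indeed paid once, because a large population can collect all $O(d^2)$ coefficients in time $O(\ln d)$.

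We show that for general smooth objectives the delay is paid at every step. Roughly, the best time achievable by a population of any size is

$$
(\text{number of gradients needed by one machine})\times \ln D,\qquad D:=\min\{d,\ n/n_1\},\tag{1}
$$

where $D=d$ if $n_1=0$. We prove (1) up to constants for non-convex and strongly convex objectives, and with leading constant one at high accuracy in the strongly convex case. HDO pays $\Omega(\sqrt d)$ in place of $\ln d$, and a change to its schedule removes this gap.

The main difficulty is that the population has no common state of knowledge. Lucky agents run ahead, fragments of a gradient merge, and the total number of queries is unbounded. We assign each agent a *level* that depends only on the schedule and limits what it can know. We then bound the growth of levels with a potential that charges gradients and function values on one scale.

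**Related Work.** Zeroth-order lower bounds (Duchi et al. 2015; Kerger 2026; Dorn et al. 2026; Xia and Yuan 2026) count function evaluations, so the time bounds they imply vanish as $n$ grows. Parallel lower bounds (Nemirovski 1994) and graph oracle models (Woodworth et al. 2018) charge for the depth of the computation, which gives only the first factor in (1).

Decentralized lower bounds charge for the distance between machines holding different data (Arjevani and Shamir 2015; Scaman et al. 2017; Lu and De Sa 2021). Our $\ln(n/n_1)$ is the analogue of that charge, whereas $\ln d$ arises even with identical data. The closest work in spirit is that of Tyurin and Richtárik (2024). They show, up to logarithmic factors, that zero-respecting stochastic first-order methods must pay at each step for collecting a minibatch over the network.

Our hard functions adapt the chains of Nesterov (2004), Carmon et al. (2020) and Drori and Taylor (2022). We borrow the odd–even split of Arjevani and Shamir, the dead zones of Woodworth and Srebro (2016), and the smooth selectors of Arjevani et al. (2023). Repeated gossip between gradient steps is also standard (Scaman et al. 2017). The contribution here is the law (1) and the level-and-potential argument behind it.

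## 2 Preliminaries

### The System Model

We use the population model (Angluin et al. 2006) as in HDO. Each step selects a uniformly random pair among $n\ge2$ agents. Both agents make one oracle query and then exchange information. After $T$ steps the elapsed *time* is $\tau=2T/n$, the average number of queries per agent. The answer is read from a uniformly random agent.

In the lower bounds, protocols may use identifiers, shared randomness, advance knowledge of the schedule, and unlimited memory and messages. Throughout, $D\ge3$, and $c,C$ denote positive absolute constants.

### Optimization Setup

Agent $i$ holds $f^i(x)=\mathbb E F^i(x,\xi)$ on $\mathbb R^d$. Each type of agent that is present holds a full copy of the data, meaning that its functions average to $f$. The starting point is $0$, and $f(0)-\inf f\le\Delta$.

**Assumption 1 (Smoothness).** Every $\nabla f^i$ is $L$-Lipschitz.

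**Assumption 2 (Strong convexity).** Every $f^i$ is $\ell$-strongly convex. We write $\kappa=L/\ell$.

**Assumption 3 (Variance).** The gradient $\nabla F^i(x,\xi)$ has mean $\nabla f^i(x)$ and variance at most $s_i^2$. For each type and every $x$, the average of $s_i^2+\|\nabla f^i(x)-\nabla f(x)\|^2$ over that type is at most $\sigma^2$.

An *$\varepsilon$-solution* is a point with $\|\nabla f(x)\|\le\varepsilon$ in the non-convex case, and with $f(x)-\inf f\le\varepsilon$ in the strongly convex case. A protocol *solves* a class if it returns an $\varepsilon$-solution with probability at least $2/3$ on every instance.

An instance is *exact* if $F^i=f^i$. It has *$s$ shards* if $f$ is the mean of $s$ functions, each held by a fraction $1/s$ of the agents of each type.

### Zeroth-order Optimization

A query names two points $x,x'$ and draws a fresh sample. A first-order agent receives the values and gradients at both points. A zeroth-order agent receives the two values and the derivative at $x$ along $x'-x$. This covers both the finite-difference and the forward-mode estimators used with HDO.

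We need one standard fact about scalar measurements.

**Lemma 1.** *Let $v$ be uniform on the unit sphere of $\mathbb R^k$. Choose $x_1,\dots,x_q$, with $q\le k$, each as a function of the inner products of $v$ with the earlier ones. Then*
$$\Pr\big(|\langle v,x_q\rangle|>\theta\|x_q\|\big)\le 2^{q/2}e^{-\theta^2k/4}.$$

*Proof.* Orthonormalize the vectors as they arrive, replacing a dependent vector by a new orthogonal direction. Given the coordinates seen so far, the rest of $v$ is uniform on a sphere in the orthogonal complement. Hence the sum $P$ of the $q$ squared coordinates has the same law as for fixed directions. For an independent $Y\sim\chi^2_k$ we have $YP\sim\chi_q^2$. Jensen's inequality gives $\mathbb Ee^{kP/4}\le\mathbb Ee^{YP/4}=2^{q/2}$, and Markov's inequality finishes the proof. ∎

## 3 The Pulsed HDO and Gather Algorithms

**Algorithm Description.** The first protocol separates HDO's local steps from its averaging. It allows noise and arbitrary local data, and it assumes that agents can read the step number.

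Let $w_i=1$ for first-order agents and $w_i=1/d$ for zeroth-order agents. Their mean $\bar w$ satisfies $1/D\le\bar w\le1$. A first-order agent uses the estimator $G^i(x)=\nabla F^i(x,\xi)$. A zeroth-order agent uses $G^i(x)=\langle\nabla F^i(x,\xi),u\rangle u$, for a uniformly random coordinate vector $u$. Put
$$b=1+\sigma^2/\varepsilon^2,\qquad A=\max\{n,\lceil64b/\bar w\rceil\}.$$

> **Algorithm 1 (Pulsed HDO).** Start from $X^i=0$ and run $N=\lceil64L\Delta/\varepsilon^2\rceil$ rounds.
> 1. Each agent saves an anchor $Y^i\leftarrow X^i$.
> 2. For $A$ interactions, a fair coin selects one agent $i$ of the pair, which sets $X^i\leftarrow X^i-\frac{n}{LA\bar w}G^i(Y^i)$.
> 3. For $\lceil n\ln(320b/\bar w^2)\rceil$ interactions, the pair averages its models.
>
> Each agent outputs its anchor from a uniformly random round.

The second protocol needs no clock. On exact instances with $s$ shards, it simulates any deterministic method that makes $N$ gradient calls. An agent stores a counter, the state of the method, and a partly filled $s\times d$ table of shard derivatives at the method's next query point.

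> **Algorithm 2 (Gather).** At each interaction:
> 1. An agent with counter below $N$ writes in the row of its shard. A first-order agent fills the row, and a zeroth-order agent fills a uniformly random entry.
> 2. If the counters differ, the agent behind copies the other. Otherwise they merge their tables.
> 3. If the table is full, they average its rows, advance the method, increment the counter and clear the table.

## 4 The Optimal Convergence Time

**Theorem 1 (Lower bound).** *Let $n$ be arbitrary and let $n_1$ be even, possibly zero. Suppose a protocol solves one of the following classes in time $\tau$.*

***Non-Convex:*** *Under Assumptions 1 and 3, if $L\Delta/\varepsilon^2\ge C$, $d\ge(L\Delta/\varepsilon^2)^3$ and $\sigma\ge C\varepsilon$, then*
$$\tau\ge c\,\frac{L\Delta}{\varepsilon^2}\,\ln D .$$

***Strongly Convex:*** *Under Assumptions 1–3, if $\kappa\ge C$, $\Delta/\varepsilon\ge\kappa^6$, $d\ge(\Delta/\varepsilon)^5$ and $\sigma^2\ge C\ell\Delta$, then*
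$$\tau\ge c\,\sqrt\kappa\,\ln(\Delta/\varepsilon)\,\ln D .$$

*The hard instances are exact. The first-order agents hold two shards, and the zeroth-order agents may hold either these shards or $f$ itself. For $n_1=0$, both bounds therefore hold with $\sigma=0$.*

**Theorem 2 (Upper bounds).**

*(a) Under Assumptions 1 and 3, with $\varepsilon^2\le L\Delta$, Pulsed HDO returns $x$ with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon^2/3$ in time*
$$O\!\left(\frac{L\Delta}{\varepsilon^2}\Big(\frac{bD}{n}+\ln(bD)\Big)\right).$$

*(b) On exact instances with $s$ shards and $n\ge CsD\ln(sND)$, Gather returns the output of the simulated method, with probability at least $2/3$, in time*
$$N\big(\ln D+C\ln(2sN\ln D)\big).$$

Part (a) matches the non-convex lower bound whenever $n\ge bD$ and $b\le D^{O(1)}$. Part (b), applied to Nesterov's accelerated method, matches the strongly convex lower bound on exact two-shard instances whenever $N\le D^{O(1)}$. At high accuracy we can identify the constant.

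**Theorem 3 (Exact constant).** *Fix $\kappa>1$. Consider exact instances in which $f$ is $L$-smooth and $\ell$-strongly convex, and either $n_1=0$ and $s=1$, or $s=2$ with arbitrary differentiable shards. Let $\Delta/\varepsilon\to\infty$ with $\ln(\Delta/\varepsilon)=o(\ln D)$ and $n\ge D\ln^2D$. The optimal time is*
$$(1+o(1))\,N^\star\ln D,\qquad N^\star=\frac{\ln(\Delta/\varepsilon)}{-2\ln(1-\kappa^{-1/2})}.$$
*The lower bound needs no condition on $n$.*

A lone first-order agent holding $f$ needs $(1+o(1))N^\star$ gradients (Van Scoy et al. 2018; Drori and Taylor 2022). The slowdown is therefore $(1+o(1))\ln D$. HDO is much further from this benchmark.

**Proposition 4.** *Let every agent hold $f(x)=\frac12\|x-x^*\|^2$ exactly, with $d\ge16$ and $n_0\ge n/2$. For every constant learning rate and every smoothing radius, HDO's model $X$ at a random agent satisfies $\mathbb Ef(X)\ge\frac12e^{-8\tau/\sqrt d}f(0)$.*

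**Speedup.** Linear speedup ends at a floor that no protocol can lower. For $n_1=0$ and $\sigma=0$, Theorem 2(a) reaches the non-convex floor with about $d/\ln d$ agents. Any further agents can save only a constant factor.

**Impact of Zeroth-Order Nodes.** Zeroth-order agents can reduce noise, but on exact instances their presence can slow every protocol down. Two first-order agents with one shard each take one gradient step per unit of time. After zeroth-order agents join, the two rarely meet, and a step costs $\Omega(\ln D)$ even if every newcomer holds all the data. Theorem 3 also shows that relaying gradients and assembling them from values do not reinforce each other: to leading order, only the faster route counts.

### Analysis

**Proof Overview.** A hard function hides directions $v_1,\dots,v_J$ that must be found in order. Finding the next direction takes either one gradient of the correct shard or many scalar measurements held by one agent. Step 1 proves this for arbitrary protocols. Step 2 bounds how quickly the schedule can supply either resource. The appendix constructs the functions and proves the upper bounds.

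**Notation and Preliminaries.** Let $V=(v_1,\dots,v_J)$ be orthonormal and let $0<\theta\le1$. A point $x$ is *blind from $j$* if $|\langle v_i,x\rangle|\le\theta\|x\|$ for all $i\ge j$.

**Definition 1.** A *$(J,\theta)$-chain* assigns to each $V$ two differentiable shards $g^0,g^1$ with mean $f$, together with truncations $g^p_j$ for $p\in\{0,1\}$ and $1\le j\le J$, such that:

- **(C1)** $g^p_j(x)$ is a fixed differentiable function of $x$ and $\langle v_1,x\rangle,\dots,\langle v_j,x\rangle$. It does not involve $v_j$ unless $j\equiv p\pmod 2$.
- **(C2)** At every point blind from $j$, the functions $g^p$ and $g^p_j$ have the same value and gradient.
- **(C3)** No point blind from $J$ is an $\varepsilon$-solution.

Set $m=\lfloor\theta^2d/16\rfloor$ and assume $m\ge100J^2$. We may suppose that agents exchange everything they know. The *history* of an agent is the set of queries it has made or heard about.

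We define labels and levels together, in schedule order.

- The *label* of a query is one plus the level of its author's history just before the query.
- A first-order query with label $j$ is *active* if its author holds the shard $p\equiv j\pmod2$.
- A history *unlocks* $j$ if it contains an active query with label $j$, or at least $m$ zeroth-order queries with label $j$.
- The *level* of a history is the largest index it unlocks, or $0$ if there is none.

These notions depend only on the schedule. A history of level $j-1$ contains only labels at most $j$.

**Step 1: Levels Limit Knowledge.**

**Lemma 2.** *Fix a schedule and an output agent whose final history $H$ has level below $J$ and size at most $Jm^J$. For uniformly random $V$, the output is an $\varepsilon$-solution with probability at most $1/4$.*

*Proof.* Fix the protocol's coins. Consider a surrogate run on $H$, in which each query with label $j$ is answered from the truncations $g_j^p$. Zeroth-order agents may receive the answers for both shards.

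Let $x$ be a point computed in this run from a history of level $j-1$. That history has no active query with label $j$, and fewer than $m$ zeroth-order queries with label $j$. By (C1), $x$ is determined by $v_1,\dots,v_{j-1}$ and at most $2m-2$ adaptively chosen inner products with $v_j$.

Given $v_1,\dots,v_{j-1}$, the vector $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Lemma 1 gives
$$\Pr\big(|\langle v_j,x\rangle|>\theta\|x\|\big)\le2^me^{-\theta^2d/8}\le e^{-m}.$$
The same bound holds for each $v_i$ with $i>j$, by conditioning on $v_1,\dots,v_j$. So $x$ is blind from $j$ except with probability $Je^{-m}$.

The queries in $H$ and the output involve at most $3Jm^J$ points. The total failure probability is at most $3J^2m^Je^{-m}\le1/4$, using $J\le\sqrt m/10$ and $\ln m\le\sqrt m$. If there is no failure, (C2) and induction show that the real and surrogate runs agree on $H$. The output is then blind from $J$, and (C3) applies. ∎

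**Step 2: A Potential for the Levels.** Choose $\alpha\in(0,1]$ such that
$$B:=\alpha\min\{m,\ n/n_1\}>1.$$
Let $B_i=B$ for first-order agents and $B_i=1$ otherwise. Each agent carries a number $Z_i$, initially $B_i$, which changes by two rules:
$$\text{at a query: } Z_i\leftarrow(1+\alpha)Z_i;\qquad\quad\text{at an exchange with } i':\ Z_i\leftarrow Z_i+B_iZ_{i'}.$$
The two agents apply the exchange rule simultaneously. A first-order agent amplifies only what it receives, which reflects that it cannot unlock two consecutive indices by itself.

**Lemma 3.** *If agent $i$ has history $H_i$ of level $j$, then $Z_i\ge B^j$ and $Z_i\ge\alpha|H_i|$. At time $\tau$,*
$$\mathbb E\Big[\frac1n\sum_iZ_i\Big]\le2e^{(1+6\alpha)\tau}.$$

*Proof.* Each query adds at least $\alpha$ to $Z_i$, and each exchange adds at least $Z_{i'}$. This gives $Z_i\ge\alpha|H_i|$.

Let $W_i$ be the sum of $B^{\mathrm{label}(e)-1}$ over the zeroth-order queries $e\in H_i$. We maintain two invariants:

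1. $Z_i\ge\alpha B_iW_i$.
2. If $H_i$ contains an active query with label $j$, then $Z_i\ge B^j$. If another agent made that query, then $Z_i\ge B_iB^j$.

Since $\alpha m\ge B$, they imply $Z_i\ge B^j$ at level $j$.

An exchange preserves the first invariant because $W$ is subadditive under unions. It preserves the second because incoming potential is multiplied by $B_i$. A zeroth-order query with label $j$ raises $W_i$ by $B^{j-1}$ and raises $Z_i$ by $\alpha Z_i\ge\alpha B^{j-1}$. An inactive first-order query only increases $Z_i$.

It remains to check an active query with label $j$, made at level $j-1$. There are three cases.

- If $j=1$, then $Z_i\ge B$ from the initialization.
- If zeroth-order queries unlock $j-1$, the first invariant gives $Z_i\ge\alpha B\cdot mB^{j-2}\ge B^j$.
- Otherwise an active query unlocks $j-1$. Its author holds the other shard, so the second invariant gives $Z_i\ge B\cdot B^{j-1}$.

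For the expectation, an interaction between $i$ and $i'$ increases $\sum_iZ_i$ by
$$\alpha(Z_i+Z_{i'})+(1+\alpha)(B_iZ_{i'}+B_{i'}Z_i).$$
Each agent participates with probability $2/n$, and the mean of $B_{i'}$ over its partners is at most $1+n_1B/(n-1)\le1+2\alpha$. One step therefore multiplies the expected sum by at most
$$1+\tfrac2n\big(\alpha+(1+\alpha)(1+2\alpha)\big)\le1+\tfrac2n(1+6\alpha).$$
The initial average is at most $1+\alpha\le2$. ∎

**Lemma 4.** *Suppose a class contains a $(J,\theta)$-chain with $m\ge100J^2$. Every protocol solving the class needs time*
$$\tau\ge\frac{J\ln B-3}{1+6\alpha}.$$

*Proof.* Otherwise, Lemma 3 and Markov's inequality show that the output agent has $Z_i<B^J$ with probability at least $1-2e^{-3}>3/4$. In that event its level is below $J$, and its history has size at most $B^J/\alpha\le m^J$. By Lemma 2, the success probability averaged over $V$ is at most $1/2$. ∎

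## 5 Discussion, Limitations, and Future Work

Lemma 2 applies to any schedule that is independent of the objective, so it also covers other networks. Let $n_1=0$, and suppose that in each round every agent queries and then talks to all its neighbors in a graph. Let $\mathrm{Vol}(t)$ be the largest size of a ball of radius $t$, and suppose $t\,\mathrm{Vol}(t)<m$.

A history then contains fewer than $m$ queries from the last $t$ rounds. By induction, all levels are below $j$ after $jt$ rounds. After $Jt$ rounds, histories have size at most $Jt\,\mathrm{Vol}(t)^J\le Jm^J$, so more than $Jt$ rounds are needed. On a $k$-dimensional torus of any size, with $k$ fixed and $d$ large, the chain of Appendix A.1 gives $\Omega\big(J(d/J)^{1/(k+1)}\big)$ rounds, where $J\asymp L\Delta/\varepsilon^2$. The slowdown there is polynomial in $d$.

Our lower bounds need the dimension to be polynomially large in the problem parameters. They also need the first-order agents, if present, to hold different data, since one that holds $f$ can work alone. The strongly convex upper bound is for exact instances with few shards. When $n_1>0$ and each shard must itself satisfy Assumptions 1 and 2, we determine the order of the time but not its constant. That constant and the sharp dependence on large noise are not settled here. We report no experiments.

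## Appendix A: The Complete Lower Bound Proofs

All three constructions use a cutoff that makes distant queries uninformative. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Given $h^0,h^1:\mathbb R^J\to\mathbb R$ with mean $h$, set
$$g^p(x)=\frac a2\|x\|^2+\chi(\|x\|/R)\,\big(h^p(V^\top x)-h^p(0)\big).\tag{2}$$
To define $g_j^p$, replace $h^p(V^\top x)$ by a truncation $h_j^p(V^\top x)$. Take $\theta=\delta/R$. Then (C2) holds provided that $h^p$ and $h^p_j$ agree in value and gradient whenever $|y_i|\le\delta$ for all $i\ge j$.

Suppose $\nabla h^p$ is Lipschitz and $\|\nabla h^p\|\le K$. Then $|h^p(V^\top x)-h^p(0)|\le KR$ on the support of the cutoff. By the product rule, there is an absolute $C_0\ge1$ such that the second term of (2) has:

- gradient norm at most $C_0K$;
- Hessian within $C_0K/R$ of $\chi\cdot V\nabla^2h^pV^\top$ in operator norm, almost everywhere.

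The same estimates apply to $f$ in terms of $h$.

### A.1 Non-Convex Case of Theorem 1

Choose smooth nondecreasing functions $\psi,\varphi$ that are constant on each side of a bounded interval. Require $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$. Require $0\le\varphi\le3$, with $\varphi'=1$ on $[-1,1]$. With $y_0=1$, put
$$t_j=\psi(y_{j-1})\varphi(y_j),\qquad S_j=\chi\Big(2\sum_{i\ge j}\psi(2y_i)\Big),\qquad h^p=-\sum_{j=1}^J\big(1+(-1)^{j+p}S_j\big)t_j .$$
Thus $h=-\sum_jt_j$.

*Chain properties.* Let $\delta=1/8$. To form $h^p_j$, keep the terms up to $j$ and delete $\psi(2y_i)$, for $i\ge j$, from all selectors $S_k$. Everything deleted vanishes with its gradient when $|y_i|\le\delta$ for $i\ge j$. This gives (C2). The variable $y_j$ remains only in $t_j$, with coefficient $-(1+(-1)^{j+p})$, which gives (C1).

*Regularity.* The sum $Y=\sum_{i\ge j}\psi(2y_i)$ is nonnegative and has a bounded diagonal Hessian, so $\|\nabla Y\|^2\le CY$. Only $Y\le\frac12$ matters in $S_j$. Hence $S_jt_j$ has bounded value, gradient and Hessian.

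The functions $S_jt_j$ have disjoint supports. Indeed, on the support of $t_j$ we have $\psi(2y_{j-1})=1$, which excludes the support of every earlier selector. Each $t_j$ involves only two consecutive coordinates. It follows that $\|\nabla^2h^p\|\le C$, that we may take $K=C\sqrt J$, and that $h^p-h$ and its gradient are bounded by $C$.

Take $a=1$ and $R=4C_0K$. The shards are then $C_1$-smooth for an absolute $C_1$. Also $\|\nabla g^p-\nabla f\|\le C$ and $f(0)-\inf f\le3J$.

*Large gradients.* If $\|x\|>R/2$, then $\|\nabla f(x)\|\ge R/2-C_0K\ge1$. Otherwise let $x$ be blind from $J$, put $y=V^\top x$, and take the first $j$ with $y_j<\frac12$. Then $\psi(y_{j-1})=1$. Since $\psi'\ge0$ and $\varphi\ge0$,
$$\langle\nabla f(x),v_j\rangle\le y_j-\varphi'(y_j)\le-\tfrac12 .$$

*Scaling.* Replace each function $g$ by $\frac{16C_1\varepsilon^2}{L}\,g\big(\frac{Lx}{4C_1\varepsilon}\big)$. Gradients are multiplied by $4\varepsilon$, so (C3) holds and the heterogeneity is at most $C\varepsilon$. The shards become $L$-smooth.

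Take $J=\lfloor cL\Delta/\varepsilon^2\rfloor$ with $c$ small. The initial gap is then at most $\Delta$. Since $\theta^2\asymp1/J$ and $d\ge(J/c)^3$, we have $m\ge\max\{100J^2,\sqrt d\}$. Lemma 4 with $\alpha=1$ has $B\ge\sqrt D$ and gives the claim. ∎

### A.2 A Common Step for Strongly Convex Objectives

Normalize $\ell=1$ and write $Q=\Delta/\varepsilon$. For $0<\beta\le1$ and $0<r\le1$, set
$$a=1+\beta,\quad M=\kappa-1-2\beta,\quad K=\kappa\sqrt J,\quad R=\frac{2C_0K}\beta,\quad\delta=\frac{r^2}{8\kappa J},$$
and assume $M>0$.

**Lemma 5.** *Let $h$ be convex and $M$-smooth, with $\|\nabla h\|\le K$. Let $h^\circ$ be convex with $0\le h^\circ-h\le2\kappa J\delta$. Suppose the minimizer $y^*$ of $\frac a2\|y\|^2+h^\circ(y)$ has $y^*_J\ge r$, and that*
$$16\kappa^2J/r^2<Q.\tag{3}$$
*Then, after rescaling, $f$ is $L$-smooth and $\ell$-strongly convex, has initial gap at most $\Delta$, and satisfies (C3). Moreover,*
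$$m\ge\frac{\beta^2d}{16C_0^2Q^2J}-1.\tag{4}$$

*Proof.* The cutoff contributes a Hessian error of at most $\beta$, so $I\preceq\nabla^2f\preceq\kappa I$ almost everywhere.

Let $\tilde y$ minimize $\frac a2\|y\|^2+h(y)$. Adding the strong convexity inequalities at $y^*$ and $\tilde y$ gives $a\|\tilde y-y^*\|^2\le2\kappa J\delta=r^2/4$. Thus $\tilde y_J\ge r/2$. Also $\|\tilde y\|\le K\le R/2$, so $x^*=V\tilde y$ minimizes $f$.

A point $x$ blind from $J$ has either $\|x\|>R$ or $\langle v_J,x\rangle\le\delta\le r/4$. In both cases $\|x-x^*\|\ge r/4$, so its error is at least $r^2/32$. The initial gap is at most $\|\nabla f(0)\|^2/2\le K^2/2$.

Replace $f$ by $\ell t^2f(x/t)$, where $\ell t^2K^2/2=\Delta$. Condition (3) now gives (C3). It also gives $\delta>2\kappa/Q$, and hence (4). ∎

### A.3 Strongly Convex Case of Theorem 1

Take $\beta=1$. Let $\phi$ vanish on $(-\infty,0]$, with $\phi'(t)=\min\{t,1\}$ for $t\ge0$. With $y_0=1$, define
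$$h^p(y)=\frac M2\sum_{j\le J,\ j\equiv p}\phi(y_{j-1}-y_j-2\delta),$$
and truncate by dropping the terms beyond $j$. Those terms vanish with their gradients when $|y_i|\le\delta$ for $i\ge j$, so (C1) and (C2) hold.

The terms of one shard involve disjoint coordinates. Thus $h^p$ is convex and $M$-smooth, with $\|\nabla h^p\|\le K$. The Hessian bound in Lemma 5 therefore holds for each shard. After rescaling, $\|\nabla g^p-\nabla f\|^2\le2C_0^2\ell\Delta$.

Let $h^\circ$ be $h$ with $\delta=0$. Define $\omega>0$ by $2\cosh\omega-2=4a/M$, so that $\omega\le4/\sqrt\kappa$, and put
$$y_j^*=\frac{\cosh((J+\frac12-j)\omega)}{\cosh((J+\frac12)\omega)} .$$
The differences $y_{j-1}^*-y_j^*$ lie in $[0,1]$. Moreover $y_{j-1}^*-2y_j^*+y_{j+1}^*=(4a/M)y_j^*$, with $y_0^*=1$ and $y^*_{J+1}=y^*_J$. These are the optimality conditions for $\frac a2\|y\|^2+h^\circ$. Finally, $y_J^*\ge e^{-J\omega}\ge r:=e^{-4J/\sqrt\kappa}$.

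Take $J=\lfloor\sqrt\kappa\ln Q/16\rfloor$. Then $r^2\ge Q^{-1/2}$. Because $Q\ge\kappa^6$ and $\kappa\ge C$, we have $16\kappa^2J\le Q^{5/12}\ln Q<\sqrt Q$, so (3) holds. Since $J\le Q^{1/6}$ and $d\ge Q^5$, inequality (4) gives $m\ge\sqrt d\ge100J^2$. Apply Lemma 4 with $\alpha=1$. ∎

### A.4 Lower Bound in Theorem 3

Fix a small $\beta$, and let
$$L'=a+M,\qquad\gamma=\sqrt{aL'},\qquad\rho=1-\sqrt{a/L'},\qquad r=\rho^J .$$
Note that $(\gamma-a)(L'-\gamma)=\gamma L'\rho^2$. With the convention $z_{J+1}=0$, define affine functions by $u_1(z)=-\gamma\rho z_1$ and, for $1\le j\le J$,
$$u_{j+1}(z)-u_j(z)=(\gamma-a)\rho^j\Big(z_j-\frac{\gamma\rho^j}M\Big)-\gamma\rho^{j+1}z_{j+1}-2\gamma\delta.\tag{5}$$
The gradient of $u_j$ has entry $-a\rho^i$ at each $i<j$, entry $-\gamma\rho^j$ at $j$ if $j\le J$, and zeros afterwards. Let
$$h(y)=\min_z\Big\{\max_{i\le J+1}u_i(z)+\frac M2\|y-z\|^2\Big\}.$$
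This Moreau envelope is convex and $M$-smooth, with $\|\nabla h\|\le K$. For $1\le j<J$, define $h_j$ in the same way with the maximum over $i\le j$. It depends only on $y_1,\dots,y_j$. Put $h_J=h$ and $h_0=0$.

*Chain properties.* Suppose $j<J$ and $|y_i|\le\delta$ for $i\ge j$. The minimizer defining $h_j(y)$ is $z=y-\zeta/M$, where $\zeta$ lies in the convex hull of $\nabla u_1,\dots,\nabla u_j$. Hence $z_j\le\delta+\gamma\rho^j/M$, and $z_i=y_i$ for $i>j$.

By (5), $u_{i+1}(z)\le u_i(z)$ for all $i\ge j$, so $h(y)=h_j(y)$. The gradients also agree, because $h\ge h_j$ everywhere. Therefore
$$h^p_j=2\sum_{1\le i\le j,\ i\equiv p}(h_i-h_{i-1}),\qquad h^p=h^p_J,$$
define differentiable shards with mean $h$ that satisfy (C1) and (C2).

*The minimizer.* Let $h^\circ$ be $h$ with $\delta=0$, so that $0\le h^\circ-h\le2\kappa J\delta$. Put $y_j^*=\rho^j$ and $z^*=L'y^*/M$. At $z^*$, with $\delta=0$, the right side of (5) equals
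$$\frac{\rho^{2j}}M\big((\gamma-a)(L'-\gamma)-\gamma L'\rho^2\big)=0$$
for $j<J$, and it is positive for $j=J$. So $u_{J+1}$ is maximal at $z^*$. Since $z^*=y^*-\nabla u_{J+1}/M$, we get $\nabla h^\circ(y^*)=\nabla u_{J+1}=-ay^*$. Thus $y^*$ is the minimizer required by Lemma 5.

*Conclusion.* The largest $J$ satisfying (3) is $(1+o(1))\ln Q/(-2\ln\rho)$. By (4), eventually $m\ge d/Q^3\ge100J^2$. For fixed $\alpha$ this gives $\ln B\ge(1-o(1))\ln D$. Apply Lemma 4, and then let $\alpha,\beta\to0$, so that $\rho\to1-\kappa^{-1/2}$. ∎

## Appendix B: The Complete Convergence Proofs

### B.1 Proof of Theorem 2(a)

Condition on the anchors of one round. Let $\mu$ be their mean, and put
$$\Gamma=\frac1n\sum_i\|Y^i-\mu\|^2,\qquad U=\frac{L^2\Gamma}{\bar w},\qquad S=2\big(U+\|\nabla f(\mu)\|^2+\sigma^2\big).$$
We have $\mathbb EG^i=w_i\nabla f^i$ and $\mathbb E\|G^i\|^2=w_i\mathbb E\|\nabla F^i\|^2$. The weights $w_i/(n\bar w)$ average the functions $f^i$ to $f$, and each is at most $1/(n\bar w)$. Assumptions 1 and 3 therefore give
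$$\frac1n\sum_i\mathbb E\|G^i(Y^i)\|^2\le\bar wS .$$

*Movement of the mean.* The next mean is $\mu-G/L$, where $G$ is the average of $A$ independent copies of $G^i(Y^i)/\bar w$ with $i$ uniform. By smoothness and Jensen's inequality, the squared bias of $G$ is at most $U$. Hence
$$\mathbb E\|G-\nabla f(\mu)\|^2\le U+\frac S{A\bar w}\le U+\frac S{64b}.\tag{6}$$

*Concentration.* The number of updates at one agent is binomial, with second moment at most $2(A/n)^2$. After step 2, therefore, $\frac1n\sum_i\mathbb E\|X^i-Y^i\|^2\le2S/(L^2\bar w)$. The expected variance of the models is then at most $2\Gamma+4S/(L^2\bar w)$. Each averaging interaction multiplies it by $1-1/(n-1)$. So the value $U^+$ for the next round satisfies
$$\mathbb EU^+\le\frac{\bar w^2}{320b}\Big(2U+\frac{4S}{\bar w^2}\Big)\le\frac S{64b}\le\frac{U+\|\nabla f(\mu)\|^2+\varepsilon^2}{32}.\tag{7}$$

*Summation.* Let $\bar g,\bar U,\bar e$ be the averages over rounds of $\mathbb E\|\nabla f(\mu)\|^2$, $\mathbb EU$ and $\mathbb E\|G-\nabla f(\mu)\|^2$. Initially $U=0$, so (7) gives $\bar U\le(\bar g+\varepsilon^2)/31$. Then (6) gives $\bar e\le2(\bar g+\varepsilon^2)/31$. By smoothness,
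$$f(\mu-G/L)\le f(\mu)-\frac{\|\nabla f(\mu)\|^2}{2L}+\frac{\|G-\nabla f(\mu)\|^2}{2L}.$$
Thus $\bar g\le2L\Delta/N+\bar e$, which yields $\bar g\le\varepsilon^2/9$. The expected squared gradient norm of the output is at most $2\bar g+2\bar U\le\varepsilon^2/3$. Each round takes time $O(bD/n+\ln(bD))$. ∎

### B.2 Proof of Theorem 2(b) and the Upper Bound in Theorem 3

Put
$$\delta=\frac1{30sN},\qquad q=1+\lceil2sD\ln(sD/\delta)\rceil,\qquad t=\ln q+5+4\ln(1/\delta).$$
By assumption $q\le n/2$. Divide the run into $N$ windows of $\lceil nt/2\rceil$ interactions, for a total time of at most $N(t+1)$.

*Who is heard.* Fix a window and an agent $i$. Read the window backwards, starting from $\mathcal S=\{i\}$ and adding every agent that meets a member of $\mathcal S$. The first query that each member makes in the window has a path of interactions to $i$.

When $|\mathcal S|=k$, an interaction enlarges $\mathcal S$ with probability at least $2r_k/n$, where $r_k=k(n-k)/n$. The time needed to reach size $q$ is therefore stochastically dominated by $1+E$, where $E$ is a sum of independent exponentials with rates $r_1,\dots,r_{q-1}$.

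Here $r_k\ge k/2$ and $\sum_k1/r_k\le\ln q+2$. Using $-\ln(1-x)\le x+x^2$ for $0\le x\le\frac12$, we get $\ln\mathbb Ee^{E/4}\le\frac14(\ln q+2)+\frac12$. By Markov's inequality, $|\mathcal S|\ge q$ except with probability $\delta$.

*Filling the table.* After $k$ windows, call an agent *current* if its counter is at least $k$. Group the agents by type and shard, and suppose that at least half of each group is current. Draw in advance the random coordinate for each agent's first query in the next window.

If $D=d$, call each table entry an *item*. Otherwise call each row an item. There are at most $sD$ items. A uniformly random agent is current and assigned to fill a given item with probability at least $1/(2sD)$.

Agents join $\mathcal S$ in uniformly random order, and we may extend this process beyond the window. Its first $q$ members can be coupled to contain a uniform $(q-1)$-subset of the population. By Maclaurin's inequality, they miss some item with probability at most
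$$sD\big(1-\tfrac1{2sD}\big)^{q-1}\le\delta .$$
Along a path of interactions, an item is retained until the counter exceeds $k$. So if $|\mathcal S|\ge q$ and no item is missed, agent $i$ ends the window with counter at least $k+1$.

*Induction.* Each agent thus fails to be current with probability at most $2\delta$. By Markov's inequality, fewer than half of some group are current with probability at most $8s\delta$. Over all windows, the output agent fails with probability at most $8sN\delta+2\delta\le1/3$. This proves Theorem 2(b).

For Theorem 3, simulate the triple momentum method of Van Scoy et al. (2018). After $N$ gradient calls on an $L$-smooth, $\ell$-strongly convex function, its error is at most $C(\kappa)(1-\kappa^{-1/2})^{2N}\Delta$. So $N=(1+o(1))N^\star$ calls suffice, and $\ln(2sN\ln D)=o(\ln D)$. ∎

### B.3 Proof of Proposition 4

Let $\eta$ be the learning rate, $\nu$ the smoothing radius, and $z=X^i-x^*$. HDO's zeroth-order estimator equals $\langle u,z\rangle u+\frac\nu2\|u\|^2u$, with $u\sim N(0,I_d)$. The first term is even in $u$ and the second is odd. The estimator therefore has mean $z$ and variance at least $(d+1)\|z\|^2$.

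Suppose $\eta>2/\sqrt d$. After a local step and averaging, a zeroth-order agent's expected squared error is at least $\eta^2(d+1)\|z\|^2/4\ge\|z\|^2$. Its expected loss never decreases, and at least half of the agents are zeroth-order.

Suppose instead that $\eta\le2/\sqrt d\le\frac12$. The mean model satisfies $\mathbb E\mu_T-x^*=-(1-2\eta/n)^Tx^*$. By Jensen's inequality,
$$\mathbb Ef(X)\ge(1-2\eta/n)^{2T}f(0)\ge e^{-4\eta\tau}f(0)\ge e^{-8\tau/\sqrt d}f(0).\qquad∎$$
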